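# When Gram Matrix Substitution Beats Linearization in Nyström-Based Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nyström-based kernel machine can be expanded over its landmarks or over all training points. Li, Liu and Zhang conjectured that the second choice, Gram matrix substitution, gives a solution closer to the exact one than the first choice, linearization. We ask how many landmarks it takes for this to be true. For the dual form of substitution, we prove that one matrix inequality is necessary and sufficient for substitution to be at least as accurate for all smooth convex losses and all labels. The minimum-norm form used by Li, Liu and Zhang admits no nontrivial guarantee for all labels. For the square loss, however, the same inequality makes it at least as accurate in mean square whenever the second moment of the labels is a nondecreasing function of the Gram matrix. In the worst case, the inequality takes exactly $\lceil 2d\rceil-1$ landmarks, where $d$ is the effective dimension. We also determine the optimal number of training-point landmarks, per unit of $d$, for every prescribed ratio $r$ between the errors of the dual form and of linearization. The answer changes form at $r=\sqrt2-1$.

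## I. Introduction

The Nyström method reduces the cost of a kernel machine by summarizing $n$ training points with $m$ landmarks. The Gram matrix substitution approach (GSA) of Williams and Seeger [1] trains with the resulting approximate Gram matrix and predicts with the exact kernel. The low-rank linearization approach (LLA) [2] uses the approximation in both phases.

Li, Liu and Zhang [3] placed these approaches in one geometric framework. They showed that LLA includes Nyström computational regularization [4], and that a GSA solution can be recovered from the LLA solution by a pseudo-inverse. They conjectured that GSA is the more accurate of the two, with accuracy measured by the distance to the exact solution in feature space. Their experiments largely agree, but LLA wins on two datasets when landmarks are few. This raises a question: *how many landmarks are needed before GSA beats LLA?*

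The closest earlier result concerns dual recovery, introduced for random projections by Zhang et al. [5]. Lacotte and Pilanci [6] study a zero-order and a first-order estimator, which are LLA and the dual form of GSA. Let $\widetilde K$ be the approximation of the Gram matrix $K$, and let $\mu$ be the regularization level defined in Section II. Their Theorem 1 bounds the ratio of the two errors by $\sqrt{\zeta/(2\mu)}$ when $\zeta\le\mu/2$. Here $\zeta\le\|K-\widetilde K\|$ depends on the loss and the labels, and equality holds for the square loss. This condition is only sufficient, and it does not cover the pseudo-inverse solution of [3].

Other studies bound the number of landmarks needed to approximate $K$ at level $\mu$. In terms of the effective dimension $d$, the bounds are $O(d\log d)$ for ridge leverage sampling [7] and randomly pivoted Cholesky [8], and $O(d)$ for Gaussian sampling [9]. They do not locate the point at which GSA overtakes LLA.

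This paper locates that point. Our results are the following.

- The dual form of GSA is at least as accurate as LLA for all smooth convex losses and all labels if and only if $K-\widetilde K\preceq\widetilde K+\mu I$. One landmark can meet this criterion on data where the condition of [6] for the square loss needs about $2n/3$ training points.
- For ridge regression, the criterion implies the conjecture of [3] in mean square for the pseudo-inverse solution. This covers Gaussian process labels at every noise level.
- We find the largest value of $\|K-\widetilde K\|/\mu$ that guarantees each error ratio $r$.
- We find the optimal number of landmarks per unit of $d$ for each $r$, with matching lower bounds. For $r=1$, the worst-case count is exactly $\lceil2d\rceil-1$.

Section II fixes the setting, and Section III presents the results. Section IV works out two examples, and Section V concludes. The longer proofs are in the appendices.

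## II. Background

### A. Notation

Let $x_1,\dots,x_n$ be the mapped training points in a real Hilbert space $\mathcal H$. Write $X\alpha=\sum_i\alpha_ix_i$, and let $X^T$ be the adjoint of $X$. The landmarks span a subspace $\mathcal S\subseteq\mathcal H$ of dimension $s\le m$, with orthonormal basis $B$. In *Gaussian sampling*, the landmarks are the columns of $X\Omega$, where $\Omega\in\mathbb R^{n\times m}$ has independent standard normal entries.

Unmarked norms are Hilbert norms for vectors and operator norms for linear maps. Table I lists the other symbols.

**Table I. Symbols**

| Notation | Definition |
|---|---|
| $K$, $C$ | $X^TX$, $XX^T$ |
| $P$, $G$ | $BB^T$, $B^TX$ |
| $\widetilde K$ | $G^TG=X^TPX$ |
| $Z$ | $(I-P)X$ |
| $R$ | $K-\widetilde K=Z^TZ=X^TZ$ |
| $\Pi$ | $G^\dagger G$, the orthogonal projector onto $\operatorname{range}(\widetilde K)$ |
| $c_j$, $q_j$ | eigenvalues and orthonormal eigenvectors of $K$ |

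### B. Kernel Machines

For $\lambda>0$, the exact solution is

$$f^*=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\mathcal L(\langle f,x_i\rangle,y_i)+\lambda\|f\|^2.\tag{1}$$

We fix $\beta>0$ and call a loss *smooth* if each $\mathcal L(\cdot,y)$ is convex with a $\beta$-Lipschitz derivative $\mathcal L'$. The logistic, Huber and squared hinge losses qualify for suitable $\beta$. Kernel ridge regression (KRR) is the case $\mathcal L(t,y)=\frac\beta2(t-y)^2$ with real labels. Set

$$\mu=\frac{2n\lambda}{\beta},\qquad H=C(C+\mu I)^{-1}=X(K+\mu I)^{-1}X^T,\qquad d=\sum_j\frac{c_j}{c_j+\mu}.$$

Define $\alpha(f)_i=-\mathcal L'(\langle f,x_i\rangle,y_i)/(2n\lambda)$. The gradient of the objective is $2\lambda(f-X\alpha(f))$, so $f^*=X\alpha^*$ with $\alpha^*=\alpha(f^*)$.

### C. Low-Rank Linearization Approach (LLA)

LLA trains a linear model $\hat w$ on the columns of $G$. Equivalently, $f^{\rm LLA}=B\hat w$ minimizes the objective in (1) over $\mathcal S$ [3]. With $\hat\alpha=\alpha(f^{\rm LLA})$, optimality gives

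$$f^{\rm LLA}=PX\hat\alpha,\qquad \hat w=G\hat\alpha.$$

### D. Gram Matrix Substitution Approach (GSA)

GSA returns $X\alpha$, where $\alpha$ minimizes

$$\frac1n\sum_i\mathcal L((\widetilde K\alpha)_i,y_i)+\lambda\alpha^T\widetilde K\alpha.$$

This is the objective in (1) evaluated at $PX\alpha$. Its minimizers are therefore all the solutions of $G\alpha=\hat w$, and they can give different functions. Two choices are in use:

$$f^{\rm dual}=X\hat\alpha,\qquad f^{\rm mn}=XG^\dagger\hat w=X\Pi\hat\alpha.$$

The *dual form* $f^{\rm dual}$ uses the dual solution of the linear problem. For KRR, this is $\hat\alpha=(\widetilde K+\mu I)^{-1}y$, as in [1]. The *minimum-norm form* $f^{\rm mn}$ is the one computed by Algorithm 1 of [3].

## III. Proposed Analysis

### A. Motivation and Modeling

Landmarks are usually chosen without the labels. We therefore seek a guarantee that depends only on the data, the landmarks and $\mu$.

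**Definition 1.** The landmarks *attain ratio* $r>0$ if
$$\|f^{\rm dual}-f^*\|\le r\,\|f^{\rm LLA}-f^*\|$$
for every smooth loss and every label vector.

The three solutions form a triangle with sides

$$v=f^{\rm dual}-f^*,\qquad e=f^{\rm LLA}-f^*,\qquad u=v-e=Z\hat\alpha.$$

Put $\delta=\hat\alpha-\alpha^*$, so that $v=X\delta$. The next lemma is the standard consequence of smoothness that underlies dual recovery [5], [6].

**Lemma 1.** For every smooth loss,

$$\|v\|^2+\mu\|\delta\|^2\le\langle v,u\rangle.\tag{2}$$

For KRR, $v=Hu$ and $e=-(I-H)u$, and every $u\in\operatorname{range}(Z)$ occurs for some labels.

*Proof.* A convex function $\ell$ with a $\beta$-Lipschitz derivative satisfies
$$(\ell'(a)-\ell'(b))^2\le\beta(\ell'(a)-\ell'(b))(a-b).$$
At the $i$-th training point, this gives $\mu\delta_i^2\le-\delta_i\langle e,x_i\rangle$. Summing yields $\mu\|\delta\|^2\le-\langle v,e\rangle$, which is (2).

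For KRR, $\mu\delta=-X^Te$. Hence $\mu v=C(u-v)$, so $v=Hu$. Finally, $\hat\alpha=(\widetilde K+\mu I)^{-1}y$ ranges over $\mathbb R^n$. $\square$

### B. An Exact Criterion for the Dual Form

**Proposition 1.** For any landmark subspace, the following are equivalent.

1. The landmarks attain ratio $1$.
2. For KRR, $\|f^{\rm dual}-f^*\|\le\|f^{\rm LLA}-f^*\|$ for all labels.
3. The approximate Gram matrix satisfies
$$K-\widetilde K\preceq\widetilde K+\mu I.\tag{3}$$

*Proof.* We have $\|e\|^2-\|v\|^2=\|u\|^2-2\langle v,u\rangle$. The left side of (2) equals $\delta^T(K+\mu I)\delta$. By the Cauchy–Schwarz inequality,

$$\langle v,u\rangle^2=(\delta^TX^Tu)^2\le\delta^T(K+\mu I)\delta\;\langle u,Hu\rangle\le\langle v,u\rangle\langle u,Hu\rangle.$$

Thus $\langle v,u\rangle\le\langle u,Hu\rangle$, with equality for KRR. By Lemma 1, statements 1 and 2 are both equivalent to

$$\langle u,Hu\rangle\le\tfrac12\|u\|^2\quad\text{for all }u\in\operatorname{range}(Z).\tag{4}$$

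Writing $u=Za$ turns (4) into $R(K+\mu I)^{-1}R\preceq R/2$. For $A=(K+\mu I)^{-1/2}R^{1/2}$, this says $\|A\|^2\le1/2$. Equivalently, $AA^T\preceq I/2$, or $2R\preceq K+\mu I$, which is (3). $\square$

Criterion (3) says that all eigenvalues of the preconditioned matrix $(\widetilde K+\mu I)^{-1}(K+\mu I)$ are at most $2$. It persists when landmarks are added, because $\widetilde K$ then increases.

### C. Implications for the Minimum-Norm Form

The minimum-norm form sees the labels only through $\hat w$. This rules out a guarantee for every label vector.

**Proposition 2.** Consider KRR with $\mathcal S\subseteq\operatorname{range}(X)$. Suppose a map $T:\mathbb R^s\to\mathcal H$ satisfies $\|T(\hat w)-f^*\|\le\|f^{\rm LLA}-f^*\|$ for all labels. Then $T(w)=Bw$ for all $w$. In particular, either $f^{\rm mn}$ always equals $f^{\rm LLA}$, or it is strictly less accurate for some labels.

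*Proof.* Given $w$, write $Bw=Xa$ and take $y=(K+\mu I)a$. Then $f^*=Bw$ lies in $\mathcal S$, so $f^{\rm LLA}=f^*$ and $\hat w=w$. $\square$

For this form, the conjecture must therefore be read on average. The same criterion then suffices for a broad family of label distributions.

**Proposition 3.** Consider KRR with fixed landmarks satisfying (3). Let the labels be random with $\mathbb E[yy^T]=g(K)$, where $g$ is nonnegative and nondecreasing. Then

$$\mathbb E\|f^{\rm LLA}-f^*\|^2-\mathbb E\|f^{\rm mn}-f^*\|^2\ \ge\ \sum_{i,j}(q_i^T\Pi q_j)^2\,\frac{(c_i-c_j)(g(c_i)-g(c_j))}{(c_i+\mu)(c_j+\mu)}\ \ge\ 0.\tag{5}$$

The sum is positive whenever $g$ is strictly increasing and $\Pi$ does not commute with $K$.

The choice $g(c)=c+\sigma^2$ gives Gaussian process regression, and $\mu$ need not match the noise level $\sigma^2$. The choices $g(c)=c^p+\sigma^2$ with $p>0$ give rougher or smoother targets. A constant $g$ covers independent random signs.

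### D. Size of the Advantage

Define the continuous increasing function

$$\chi(r)=\begin{cases}\dfrac{4r^2(1-r^2)}{(1+r^2)^2},&0<r\le\sqrt2-1,\\[2mm] r,&r\ge\sqrt2-1.\end{cases}$$

**Proposition 4.** If $\|K-\widetilde K\|\le\chi(r)\mu$, then the landmarks attain ratio $r$. For every $r>0$, this statement fails if $\chi(r)$ is replaced by a larger constant.

Write $x=\|K-\widetilde K\|/\mu$. In terms of $x$, the bound of [6] is $r^2=x/2$ for $x\le1/2$. Proposition 4 agrees with it at $x=1/2$, is strictly stronger for $0<x<1/2$, and also applies for $x>1/2$. As $x\to0$, it gives $r^2\sim x/4$.

### E. Optimal Number of Landmarks

Let $\psi(r)=1+1/\chi(r)$. In particular, $\psi(1)=2$ and $\psi(1/2)=3$, while $\psi(r)\sim1/(4r^2)$ as $r\to0$.

**Proposition 5.** Fix $r>0$.

1. If $m+1\ge\psi(r)d$, then some set of at most $m$ training points attains ratio $r$. It can be found deterministically from $K$, $\mu$ and $r$.
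2. If $t>0$ and $m\ge(\sqrt{\psi(r)d}+t)^2+1$, then Gaussian sampling attains ratio $r$ with probability at least $1-\exp(-t^2/2)$.
3. For every $\psi'<\psi(r)$, there are datasets with arbitrarily large $d$ on which no set of at most $\psi'd$ training points attains ratio $r$.
4. If $r\ge\sqrt2-1$ and $m+1<\psi(r)d$, there is a dataset of effective dimension $d$ on which no subspace of dimension at most $m$ attains ratio $r$.

The failures in parts 3 and 4 already occur for KRR.

For $r\ge\sqrt2-1$, the worst-case count is thus exactly $\lceil(1+1/r)d\rceil-1$, even if landmarks may be arbitrary vectors. The case $r=1$ answers our question for both forms of GSA.

**Corollary 1.** If $2d-1\le m\le n$, then some $m$ training points satisfy (3). They attain ratio $1$, and they satisfy (5) for every nonnegative nondecreasing $g$.

The threshold is sharp for the minimum-norm form as well. For every $m\ge1$ and $\varepsilon>0$, there is a dataset with $2d-1<m+\varepsilon$ on which every nonempty set of at most $m$ training points gives
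$$\mathbb E\|f^{\rm mn}-f^*\|^2>\mathbb E\|f^{\rm LLA}-f^*\|^2$$
for KRR with $\mathbb E[yy^T]=I$.

Particular datasets can need far fewer landmarks.

**Corollary 2.** Let $\theta>0$ be such that $\omega_\theta(c)=c+\theta(\mu-c)/(\mu+c)$ is positive at every $c_j$. Put $\Delta_\theta=\sum_jc_j/\omega_\theta(c_j)$. For $r=1$, parts 1 and 2 of Proposition 5 hold with $\Delta_\theta$ in place of $2d$.

The choice $\theta=\mu$ is always allowed. It gives $\Delta_\mu=\sum_jc_j(c_j+\mu)/(c_j^2+\mu^2)\le2d$.

Both constructions use the whole Gram matrix. These results count landmarks and make no claim about fast selection.

## IV. Examples

### A. One Landmark Can Suffice

Let $K=\mu(\mathbf 1\mathbf 1^T+I/3)$, so that $d>n/4$. Take $x_1$ as the only landmark. For $z\in\mathbb R^n$ and $\sigma=\sum_{i>1}z_i$,

$$\frac{z^TRz}{\mu}=\frac{\sigma^2}4+\frac13\sum_{i>1}z_i^2,$$

$$\frac{z^T(\widetilde K+\mu I)z}{\mu}=\frac34\Big(\frac43z_1+\sigma\Big)^2+\|z\|^2\ge\frac{9\sigma^2}{28}+\sum_{i>1}z_i^2.$$

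Hence (3) holds for every $n$. Corollary 2 also gives a bounded count, since $\Delta_\theta\le10/3$ at $\theta=n\mu/2$.

By contrast, any $m<n$ training points leave
$$\frac{\|R\|}{\mu}=\frac13+\frac{n-m}{1+3m}.$$
The condition $\|R\|\le\mu/2$ therefore requires $m\ge(6n-1)/9$.

This example also separates accuracy in $\mathcal H$ from accuracy of predictions, a distinction observed experimentally in [3]. For KRR, Lemma 1 gives
$$\|X^Tv\|^2-\|X^Te\|^2=\langle u,(C-2\mu H)u\rangle.$$
Use one landmark, and choose labels for which $u$ is a leading unit left singular vector of $Z$. The right side is then at least $\|R\|-2\mu$, which is positive for $n\ge8$. So (3) holds, yet the training predictions of LLA are closer to those of $f^*$.

### B. Smoothness Is Needed

Take the hinge loss with $\lambda=1/12$, labels $+1$, and

$$x_1=(1,\varepsilon),\qquad x_2=(1+\eta,-2\varepsilon),\qquad x_3=(2,0),$$

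where $\varepsilon,\eta>0$. Use $x_3$ as the landmark. The dual variables lie in $[0,2]$. The linear problem has solution $\hat w=1$ and unique dual solution $\hat\alpha=(1,0,0)$. Thus

$$f^{\rm LLA}=(1,0),\qquad f^{\rm dual}=(1,\varepsilon),\qquad \lim_{\eta\to0}f^{\rm mn}=(1,-\varepsilon/6).$$

At $\eta=0$, the vector $(1,0)=\frac23x_1+\frac13x_2$ satisfies the optimality conditions of (1). By strong convexity, $f^*\to(1,0)$ as $\eta\to0$. Both forms of GSA are therefore worse than LLA by an unbounded factor, although $\|K-\widetilde K\|=5\varepsilon^2$ is arbitrarily small.

## V. Conclusion

The comparison between GSA and LLA is governed by the criterion $K-\widetilde K\preceq\widetilde K+\mu I$. It characterizes when the dual form is never worse for smooth convex losses. For KRR, it also makes the minimum-norm form no worse on average for every nondecreasing label spectrum. In the worst case, meeting it takes exactly $\lceil2d\rceil-1$ landmarks. For the hinge loss, a small Gram matrix error gives no such guarantee. An average-case explanation of the support vector machine experiments in [3] remains open.

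## Appendix A. Proof of Proposition 3

For KRR, all solutions are linear in the labels, which we now show as arguments. Let $N=(\widetilde K+\mu I)^{-1}$, and split $y=y_\parallel+y_\perp$ with $y_\parallel=\Pi y$. Since $N$ commutes with $\Pi$ and $G\Pi=G$,

$$f^{\rm mn}(y)=f^{\rm dual}(y_\parallel),\qquad f^{\rm LLA}(y)=f^{\rm LLA}(y_\parallel).$$

The difference of these two functions is $u=ZNy_\parallel$. Expand $f^*(y)=f^*(y_\parallel)+f^*(y_\perp)$ and apply Lemma 1 to the labels $y_\parallel$. This gives

$$\|f^{\rm LLA}(y)-f^*(y)\|^2-\|f^{\rm mn}(y)-f^*(y)\|^2=\langle u,(I-2H)u\rangle+2\langle u,f^*(y_\perp)\rangle.\tag{6}$$

The first term on the right is nonnegative by (4).

For the second term, put $A=-(K+\mu I)^{-1}$. The resolvent identity gives $NR(K+\mu I)^{-1}=N+A$. Also $y_\parallel^TNy_\perp=0$. Hence

$$\langle u,f^*(y_\perp)\rangle=y_\parallel^TNR(K+\mu I)^{-1}y_\perp=y^T\Pi A(I-\Pi)y.$$

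Write $\pi_{ij}=q_i^T\Pi q_j$, $g_i=g(c_i)$ and $a_i=-1/(c_i+\mu)$. Since $\Pi$ is an orthogonal projector, $\pi_{ii}=\sum_j\pi_{ij}^2$. Therefore

$$
\begin{aligned}
2\,\mathbb E\langle u,f^*(y_\perp)\rangle
&=2\operatorname{tr}(g(K)\Pi A)-2\operatorname{tr}(g(K)\Pi A\Pi)\\
&=2\sum_{i,j}\pi_{ij}^2\,g_i(a_i-a_j)\\
&=\sum_{i,j}\pi_{ij}^2\,(g_i-g_j)(a_i-a_j).
\end{aligned}\tag{7}
$$

This is the sum in (5). Each of its terms is nonnegative because $g$ is nondecreasing. $\square$

## Appendix B. Proof of Proposition 4

If $u=0$, then $v=0$ by (2). Otherwise, divide $u,v,e,\delta$ by $\|u\|$, which preserves (2). Put $x=\chi(r)$ and $p=\langle v,u\rangle$.

Since $u\perp\mathcal S$, we have $p=\langle Z\delta,u\rangle$, so $p^2\le x\mu\|\delta\|^2$. Together with (2), this gives

$$p^2\le\|v\|^2\le p-\frac{p^2}{x},\qquad\text{and hence}\qquad0\le p\le\frac{x}{1+x}.$$

We must show that

$$D:=\|v\|^2-r^2\|e\|^2=(1-r^2)\|v\|^2-r^2(1-2p)\le0.$$

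If $r\ge1$, then $x=r$. The lower bound on $\|v\|^2$ gives $D\le p^2-r^2(1-p)^2\le0$.

If $r<1$, the upper bound on $\|v\|^2$ gives

$$D\le Q(p):=-\frac{1-r^2}{x}\,p^2+(1+r^2)p-r^2.$$

For $r\le\sqrt2-1$, this concave quadratic has zero discriminant, so $Q\le0$. For $\sqrt2-1\le r<1$, set $p_0=r/(1+r)$. Then $Q(p_0)=0$ and $Q'(p_0)=r^2+2r-1\ge0$. By concavity, $Q(p)\le0$ for all $p\le p_0$.

The optimality of $\chi(r)$ is proved at the end of Appendix D. $\square$

## Appendix C. Proofs of Proposition 5 (Parts 1 and 2) and Corollary 2

We use two standard facts. Below, $\xi_k$ is a standard Gaussian vector in $\mathbb R^k$.

- *Gaussian concentration* [10]. If $F$ is $L$-Lipschitz and $t\ge0$, then $\Pr\{F(\xi_k)\le\mathbb EF(\xi_k)-t\}\le\exp(-t^2/(2L^2))$.
- *Gordon's inequality* [11]. For a nonempty compact set $\mathcal U$ of unit vectors in $\mathbb R^n$ and a standard Gaussian $\Omega\in\mathbb R^{n\times m}$,
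$$\mathbb E\min_{b\in\mathcal U}\|\Omega^Tb\|\ge\mathbb E\|\xi_m\|-\mathbb E\max_{b\in\mathcal U}\langle\xi_n,b\rangle.$$

The next lemma is a tool for which we claim no novelty. Its first part uses the barrier method of Spielman and Srivastava [12]. Cai, Xu and Xu [13] treat spectral-norm column selection by the related method of interlacing polynomials.

**Lemma 2.** Let $Y$ be a matrix with $n$ columns. Call a subspace $\mathcal T$ *good* if $\|Y^Ta\|\le\|a\|$ for all $a\perp\mathcal T$.

1. If $\|Y\|_F^2\le m+1$, then some set of at most $m$ columns spans a good subspace.
2. If $m\ge(\|Y\|_F+t)^2+1$ and $\Omega$ is standard Gaussian, then $\operatorname{range}(Y\Omega)$ is good with probability at least $1-\exp(-t^2/2)$.

*Proof.* For part 1, put $\eta=1/(m+1)$. Let $L_k$ be the Gram matrix of the columns after the span of the first $k$ chosen columns has been projected out. We maintain

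$$k\eta\|L_k\|<1,\qquad\operatorname{tr}\big[L_k(I-k\eta L_k)^{-1}\big]\le1/\eta.\tag{8}$$

This holds for $k=0$. Suppose it holds for some $k<m$. If $L_k$ has rank at most one, then at most one further column makes the residual zero, and we stop.

Otherwise, let $\ell_j$ be the eigenvalues of $L_k(I-k\eta L_k)^{-1}$. At least two are positive, so (8) gives $\eta\ell_j<1$ for all $j$. It follows that $\rho\|L_k\|<1$ for $\rho=(k+1)\eta$. The matrix $W=L_k(I-\rho L_k)^{-1}$ has eigenvalues $w_j\ge0$ with $\ell_j=w_j/(1+\eta w_j)$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}W)^2\le\Big(\sum_j\ell_j\Big)\sum_jw_j(1+\eta w_j)\le\frac{\operatorname{tr}W}{\eta}+\operatorname{tr}(W^2).\tag{9}$$

The matrices $W$ and $L_k$ have the same kernel. Choose a column $i$ that maximizes $(W^2)_{ii}/W_{ii}$ among those with $W_{ii}>0$. This ratio is at least $\operatorname{tr}(W^2)/\operatorname{tr}W$.

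With $\mathbf e_i$ the $i$-th coordinate vector, the new residual is $L_{k+1}=L_k-L_k\mathbf e_i\mathbf e_i^TL_k/(L_k)_{ii}\preceq L_k$. The Sherman–Morrison formula and the identity $W=L_k+\rho L_kW$ give

$$L_{k+1}(I-\rho L_{k+1})^{-1}=W-\frac{W\mathbf e_i\mathbf e_i^TW}{W_{ii}}.$$

By (9), the trace of this matrix is at most $1/\eta$. So (8) holds for $k+1$.

At $k=m$, (8) gives $\|L_m\|\le m+1-m\|L_m\|$. Thus $\|L_m\|\le1$, which proves part 1.

For part 2, let $\mathcal U=\{Y^Ta:\|a\|\le1,\ \|Y^Ta\|=1\}$. If $\operatorname{range}(Y\Omega)$ is not good, then $\Omega^Tb=0$ for some $b\in\mathcal U$. We may therefore assume that $\mathcal U$ is nonempty. We have
$$\mathbb E\max_{b\in\mathcal U}\langle\xi_n,b\rangle\le\mathbb E\|Y\xi_n\|\le\|Y\|_F,\qquad\mathbb E\|\xi_m\|\ge\sqrt{m-1}.$$
By Gordon's inequality, the $1$-Lipschitz function $\Omega\mapsto\min_{b\in\mathcal U}\|\Omega^Tb\|$ has mean at least $t$. It vanishes with probability at most $\exp(-t^2/2)$. $\square$

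*Proof of parts 1 and 2 of Proposition 5.* Work in $\operatorname{range}(X)$. For a function $\omega$ that is positive at every $c_j$, put $Y=\omega(C)^{-1/2}X$. Then $Y^TY=K\omega(K)^{-1}$ and $\|Y\|_F^2=\sum_jc_j/\omega(c_j)$.

Suppose $\operatorname{range}(Y\Omega)$ is good, where $\Omega$ is a column selection matrix or a Gaussian matrix. Take $\mathcal S=\operatorname{range}(X\Omega)$. For $u\in\operatorname{range}(Z)$, the vector $a=\omega(C)^{1/2}u$ is orthogonal to $\operatorname{range}(Y\Omega)$, and $Y^Ta=X^Tu$. Hence

$$\langle u,Cu\rangle\le\langle u,\omega(C)u\rangle\quad\text{for all }u\in\operatorname{range}(Z).\tag{10}$$

Choose $\omega(c)=(c+\mu)/(1+1/x)$ with $x>0$. Then $\|Y\|_F^2=(1+1/x)d$. Since $\langle u,Cu\rangle=\|Z^Tu\|^2$ on $\operatorname{range}(Z)$, (10) becomes

$$\|K-\widetilde K\|\le x\mu.\tag{11}$$

Set $x=\chi(r)$. Lemma 2 and the bound in Appendix B prove both parts. $\square$

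*Proof of Corollary 2.* Choose $\omega=\omega_\theta$ instead. Then $\|Y\|_F^2=\Delta_\theta$ and $\omega_\theta(C)-C=\theta(I-2H)$. So (10) is exactly (4). $\square$

## Appendix D. Proof of Proposition 5 (Parts 3 and 4)

By Lemma 1, it suffices to find $u\in\operatorname{range}(Z)$ with $\|Hu\|>r\|(I-H)u\|$. Every $u\in\operatorname{range}(X)\cap\mathcal S^\perp$ belongs to $\operatorname{range}(Z)$. By rescaling the data, we may assume $\mu=1$.

*Part 4.* Here $\psi(r)=(1+r)/r$. Choose $c>r$ with $(m+1)c/(1+c)<d$. Take $m+1$ orthogonal points of squared norm $c$, and add further orthogonal points to bring the effective dimension to $d$.

If $\dim\mathcal S\le m$, the span of the first $m+1$ points contains a nonzero $u\perp\mathcal S$. Since $Cu=cu$, we get $\|Hu\|/\|(I-H)u\|=c>r$. This proves part 4, and with it part 3 for $r\ge\sqrt2-1$.

*Part 3 for $r<\sqrt2-1$.* Choose $\rho\in(r,\sqrt2-1)$ with $\psi(\rho)>\psi'$. Define

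$$c=\frac{1-3\rho^2}{1+\rho^2},\quad h=\frac c{1+c},\quad b=\frac{\rho^2c(1+c)^2}{c^2-\rho^2},\quad\kappa=\frac hb,\quad\tau=\kappa h.$$

All these numbers are positive, since $(1+\rho^2)(c-\rho)=(1+\rho)(1-2\rho-\rho^2)>0$. Direct substitution gives

$$\frac{(1+\kappa)^2}{h+\tau}=\frac1h+\frac1b=1+\frac{2\rho^2+(1+\rho^2)c}{\rho^2(1+c)^2}=\psi(\rho)\tag{12}$$

and

$$\frac{h^2}{(1-h)^2+c\kappa^2/\tau}=\frac{c^2}{1+c(1+c)^2/b}=\rho^2.\tag{13}$$

Fix $\kappa'>\kappa$ such that the left side of (13), with $\kappa'$ in place of $\kappa$ and $\tau$ unchanged, still exceeds $r^2$.

Let $k\to\infty$, with $n=k^2$ and $m=\lfloor(1+\kappa)^2k\rfloor$. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{k\times n}$. We claim that, with probability tending to one,

- (a) $\|\Gamma\Gamma^T/n-I\|=o(1)$;
- (b) every submatrix $\Gamma_J$ of $m$ columns has smallest singular value at most $\kappa'\sqrt k$.

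Property (a) holds because all singular values of $\Gamma$ lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ [10]. Take $t=\sqrt k$.

For (b), let $\sigma_j$ denote singular values, and set

$$F(\Gamma_J)=\frac1k\sum_{j=1}^k\max\Big\{0,\ \kappa'-\frac{\sigma_j(\Gamma_J)}{\sqrt k}\Big\}.$$

By the Marchenko–Pastur theorem [14], the empirical distribution of the numbers $\sigma_j(\Gamma_J)/\sqrt k$ converges weakly in probability to a law with support $[\kappa,\kappa+2]$. Hence $\mathbb EF$ tends to a positive constant.

The Hoffman–Wielandt inequality $\sum_j(\sigma_j(A)-\sigma_j(A'))^2\le\|A-A'\|_F^2$ shows that $F$ is $(1/k)$-Lipschitz. As in Guionnet and Zeitouni [15], Gaussian concentration then gives
$$\Pr\{F(\Gamma_J)=0\}\le\exp(-k^2(\mathbb EF)^2/2).$$
There are only $\exp(O(k\log k))$ sets $J$, so a union bound proves (b).

Fix matrices satisfying (a) and (b), and take the data

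$$X=\begin{pmatrix}\sqrt{c/n}\;\Gamma\\ \sqrt{\tau k/n}\;I_n\end{pmatrix}.$$

Then $K$ has $k$ eigenvalues equal to $c+o(1)$ and $n-k$ eigenvalues equal to $\tau/k$. Thus $d=k(h+\tau+o(1))$, and (12) gives $m>\psi'd$ for large $k$. Moreover, $\|C-\operatorname{diag}(cI_k,0)\|\to0$, so $\|H-\operatorname{diag}(hI_k,0)\|\to0$.

Consider any set of at most $m$ training points, and extend its index set to a set $J$ of size $m$. By (b), there is a unit vector $a\in\mathbb R^k$ with $\|\Gamma_J^Ta\|\le\kappa'\sqrt k$. Put $u_0=(a,z)$, where
$$z_J=-\sqrt{c/(\tau k)}\;\Gamma_J^Ta$$
and $z$ vanishes outside $J$. Then $u_0\perp x_i$ for all $i\in J$, and $\|z\|^2\le c\kappa'^2/\tau$.

Let $u$ be the orthogonal projection of $u_0$ onto $\operatorname{range}(X)$. It is still orthogonal to the landmarks. Also, $Hu=Hu_0$ and $\|(I-H)u\|\le\|(I-H)u_0\|$. Uniformly in $J$,

$$\frac{\|Hu\|^2}{\|(I-H)u\|^2}\ge\frac{h^2}{(1-h)^2+c\kappa'^2/\tau}-o(1).$$

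The right side exceeds $r^2$ for large $k$, which proves part 3. $\square$

*Optimality in Proposition 4.* Suppose some $x>\chi(r)$ could replace $\chi(r)$. By Lemma 2 and (11), on every dataset some set of at most $(1+1/x)d$ training points would attain ratio $r$. Since $1+1/x<\psi(r)$, this contradicts part 3. $\square$

## Appendix E. Proof of Corollary 1

Propositions 1 and 5 give at most $m$ training points satisfying (3). Adding points preserves (3), and Proposition 3 then applies.

For the lower bound, take $n=m+1$ and $K=cI+\eta\mathbf 1\mathbf 1^T$, with $c>\mu$ and $\eta>0$. As $c\downarrow\mu$ and $\eta\downarrow0$, we have $2d-1\to m$. Fix any nonempty proper subset of the training points as landmarks.

Identities (6) and (7) do not use (3). For $g\equiv1$, the quantity in (7) vanishes. The expected gain of $f^{\rm mn}$ over $f^{\rm LLA}$ is therefore $\mathbb E\langle u,(I-2H)u\rangle$, where $u=ZN\Pi y\in\operatorname{range}(X)$. Since $H\succ I/2$ on $\operatorname{range}(X)$, this gain is negative provided that $Z\Pi\ne0$.

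Let $x_i$ be a landmark. Then $K\mathbf e_i=\widetilde K\mathbf e_i$ lies in $\operatorname{range}(\Pi)$. The vector $XK\mathbf e_i$ has coefficient $\eta$ on every training point that is not a landmark. The training points are linearly independent, so this vector lies outside $\mathcal S$. Hence $Z\Pi\ne0$. $\square$

## References

[1] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," *Advances in Neural Information Processing Systems*, 2001.

[2] L. Lan, Z. Wang, S. Zhe, W. Cheng, J. Wang, and K. Zhang, "Scaling up kernel SVM on limited resources: A low-rank linearization approach," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.

[3] W. Li, M. Liu, and D. Zhang, "Geometric interpretation of running Nyström-based kernel machines and error analysis," arXiv:2002.08937.

[4] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," arXiv:1507.04717.

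[5] L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu, "Recovering the optimal solution by dual random projection," *Conference on Learning Theory*, 2013.

[6] J. Lacotte and M. Pilanci, "Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds," arXiv:2012.07054.

[7] C. Musco and C. Musco, "Recursive sampling for the Nyström method," arXiv:1605.07583.

[8] E. N. W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," arXiv:2608.20633.

[9] Z. Frangella, J. A. Tropp, and M. Udell, "Randomized Nyström preconditioning," arXiv:2110.02820.

[10] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[11] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

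[12] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, 2012.

[13] J.-F. Cai, Z. Xu, and Z. Xu, "Interlacing polynomial method for the column subset selection problem," arXiv:2303.07984.

[14] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, 1967.

[15] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, 2000.
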